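\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Synchronisation through sub-linear layers\\ in Deep Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a deep Boltzmann machine with $N$ Ising spins, Gaussian couplings and no external field. Two blocks, each made of at least two extensive layers, are joined by a bottleneck of $\ell$ layers of sub-linear widths $N_1,\dots,N_\ell$. The bottleneck does not contribute to the limiting pressure. We prove that it nevertheless decides how the overlaps of the two blocks are related, through the parameter $\kappa_N=N_1\cdots N_\ell/N^{\ell-1}$.

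If $\kappa_N\to\infty$, every subsequential limit of these overlaps satisfies the joint Ghirlanda--Guerra identities for even functions, and the blocks are synchronised. This holds at every positive temperature, with no perturbation of the Hamiltonian. If $\kappa_N$ is bounded, the limiting joint laws are equivalent to the product of their marginals, and if $\kappa_N\to0$ the blocks are asymptotically independent. When both blocks lie outside their annealed regions, the conditions $\kappa_N\to\infty$ and $\kappa_N\to0$ are also necessary.
\end{abstract}

\noindent\textbf{Keywords:} Spin glasses, Boltzmann machines, Ghirlanda--Guerra identities, synchronisation, bottleneck layers.

\section{Introduction and results}

Overlap identities entered the theory of mean-field spin glasses with the works of Aizenman and Contucci \cite{AC} and of Ghirlanda and Guerra \cite{GG}. Their strength became clear when Panchenko deduced ultrametricity from them \cite{P13}. For the multi-species models of \cite{BCMT} he went on to show that they force \emph{synchronisation}: the overlaps of the different species are monotone functions of a single random variable \cite{P15}. This is a rigorous form of the overlap equivalence of the physics literature \cite{PRT}. Classically the identities are available for the functions of the overlaps that occur in the covariance of the Hamiltonian \cite{P10}. The whole family is obtained by adding a perturbation too small to affect the pressure.

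The Deep Boltzmann Machine [DBM] studied by Alberici, Barra, Contucci and Mingione \cite{ABCM} is the multi-species model whose species are layers arranged along a chain. That paper allows the relative sizes of the layers to vanish. It finds that, with four layers, the shapes that minimise its annealed region contain a layer of sub-linear size. At arbitrary depth the optimal shapes have only two or three extensive layers \cite{ACM}. The pressure has since been computed for positive relative sizes \cite{CIM,BM,CCM}. The pressure, however, cannot tell what a sub-linear layer does, because such a layer can be deleted without changing it.

We therefore ask the following question. Place some sub-linear layers between two extensive blocks, as in the bottleneck of an autoencoder. The pressure is that of two disconnected machines. \emph{How narrow can the bottleneck be if the network is still to behave as a single spin glass?} The usual perturbation cannot be used to answer this, since it synchronises even two machines that are not connected at all.

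We settle the question at zero external field, for blocks of at least two layers. If the bottleneck has widths $N_1,\dots,N_\ell$, the answer depends on
\[
\kappa_N=\frac{N_1\cdots N_\ell}{N^{\ell-1}}\,.
\]
At every positive temperature, and in every subsequential limit:
\begin{itemize}
\item if $\kappa_N\to\infty$, the overlaps of the two blocks satisfy the joint Ghirlanda--Guerra identities for even functions and are synchronised (Theorem \ref{thm:sync});
\item if $\kappa_N$ is bounded, their joint law has the same null sets as the product of its marginals, and if $\kappa_N\to0$ it equals that product (Theorem \ref{thm:cut}).
\end{itemize}
When neither block is annealed, synchronisation holds if and only if $\kappa_N\to\infty$, and independence if and only if $\kappa_N\to0$ (Corollary \ref{cor}). Thus one layer suffices to synchronise the blocks, however slowly its width diverges. A bottleneck of $\ell$ equal layers needs width much larger than $N^{1-1/\ell}$.

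The proof of Theorem \ref{thm:sync} starts from a known observation: given the sampled configurations, the disorder has a log-concave law, so that the Brascamp--Lieb inequality \cite{BL} and a transitive symmetry yield concentration. We take it from Boursier and Mourrat \cite{BM}, who credit it to a recent quantitative proof of the Parisi formula; see also \cite{CCM}. Those works apply it to models with an added hierarchical field. Here nothing is added. We use the rare neurons that feel a very large local field as threshold gates. As in the universal approximation theorem \cite{Cy}, such gates represent arbitrary odd functions of the overlaps of a block. These functions are then carried across the bottleneck, and a product of two of them is realised by a shift of the couplings of squared norm $O(1/\kappa_N)$. Theorem \ref{thm:cut} relies on Talagrand's cavity method \cite{Tal}.

Two further works are related. Aronow and Lopatto \cite{AL} have recently studied the overlap structure of one-species mixed even $p$-spin models. Bolthausen and Kistler \cite{BK} obtained ultrametricity, under an irreducibility condition, for non-hierarchical random energy models with extensive interactions.

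Section \ref{sec:def} fixes the notation and recalls the results that we quote. Section \ref{sec:cut} deals with bounded $\kappa_N$. Section \ref{sec:read} builds the gates and applies them to one block. Section \ref{sec:sync} crosses the bottleneck and proves that the thresholds are sharp.

\section{Definitions}\label{sec:def}

We distribute $N$ spins over a fixed number $K$ of consecutive layers $L_p$, of sizes $N_p\ge1$. We assume that the form factors converge:
\[
\lambda_p^{(N)}\equiv N_p/N\longrightarrow\lambda_p\in[0,1].
\]
Terms that refer to a non-existent layer are zero. The inverse temperature $\beta>0$ is fixed, and $\gamma\equiv\sqrt2\,\beta$.

\begin{definition}
The Hamiltonian of the DBM is
\[
H(\sigma)\equiv-\sqrt{\frac2N}\,\sum_p\ \sum_{(i,j)\in L_p\times L_{p+1}}J_{ij}\,\sigma_i\sigma_j\,,\qquad\sigma\in\{-1,1\}^N,
\]
with independent standard Gaussian couplings $J_{ij}=J_{ji}$. The Gibbs average for the weights $e^{-\beta H}$ is $\langle\cdot\rangle$. The replicas $\sigma^1,\sigma^2,\dots$ are independent samples from the Gibbs measure. The symbols $\PP$, $\E$ and $\|\cdot\|_n$ refer to the joint law of couplings and replicas. The overlaps and the local field at a site $j\in L_p$ are
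\[
q_p^{ab}\equiv\frac1{N_p}\sum_{i\in L_p}\sigma_i^a\sigma_i^b\,,\qquad
z_j(\sigma)\equiv\frac{\gamma}{\sqrt N}\sum_{i\in L_{p-1}\cup L_{p+1}}J_{ij}\sigma_i\,.
\]
We write $q_p=q_p^{12}$, and $q_I=(q_p)_{p\in I}$ for a set $I$ of layers.
\end{definition}

\begin{definition}
A layer is \emph{extensive} if $\lambda_p>0$ and \emph{sub-linear} otherwise. A \emph{block} is a maximal run of consecutive extensive layers that contains at least two of them. A \emph{bottleneck} is a run of $\ell\ge1$ consecutive sub-linear layers with a block on each side.

We fix a bottleneck and shift the labels so that its layers are $1,\dots,\ell$. The adjacent blocks are $\A_-\ni0$ and $\A_+\ni\ell+1$. The rest of the network is arbitrary. We set
\[
\kappa_N(p,p')\equiv N\prod_{r=p}^{p'}\lambda_r^{(N)}\quad(p\le p'),\qquad\kappa_N\equiv\kappa_N(1,\ell)\,.
\]
\end{definition}

\begin{definition}
A \emph{limit state} is a subsequential limit in law of the array $(q_p^{ab})$. We say that:
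\begin{itemize}
\item the \emph{Ghirlanda--Guerra identities hold on $I$} if in every limit state, for every $k\ge2$ and every bounded Borel $\phi$ with $\phi(-x)=\phi(x)$,
\begin{equation}\label{GG}
\E\Big[\phi\big(q_I^{1,k+1}\big)\,\Big|\,(q_p^{ab})_{p;\,a,b\le k}\Big]=\frac1k\Big(\E\,\phi(q_I)+\sum_{a=2}^k\phi\big(q_I^{1a}\big)\Big);
\end{equation}
\item the layers in $I$ are \emph{synchronised} if in every limit state the support of the law of $q_I$ is totally ordered for the coordinatewise order;
\item the two blocks are \emph{decoupled} if in every limit state the arrays $(q^{ab}_{\A_-})$ and $(q^{ab}_{\A_+})$ are independent.
\end{itemize}
\end{definition}

Since $H(-\sigma)=H(\sigma)$, the law of $q_I$ is symmetric. This is why \eqref{GG} is restricted to even functions. It also shows that synchronised overlaps have a common sign.

We use two results on a symmetric, non-negative definite, weakly exchangeable array $(C^{ab})$ with unit diagonal that satisfies \eqref{GG} for all bounded Borel functions. Almost surely
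\[
C^{23}\ge\min(C^{12},C^{13})\qquad\text{and}\qquad C^{12}\ge0 .
\]
These are Panchenko's ultrametricity theorem \cite{P13} and Talagrand's positivity principle; see \cite[Chapter 2]{Pbook}. The next statement is the synchronisation argument of \cite{P15}.

\begin{proposition}\label{prop:known}
If the Ghirlanda--Guerra identities hold on $I$, then the layers in $I$ are synchronised, and in every limit state each array $(|q_p^{ab}|)$, $p\in I$, is ultrametric.
\end{proposition}

\begin{proof}
The two results apply to the arrays $q_p^2$, $q_pq_{p'}$ and $(q_p^2+q_{p'}^2)/2$. Hence $|q_p|$ is ultrametric and the coordinates of $q_I$ have a common sign.

Suppose $|q_p^{12}|<|q_p^{13}|$ and $|q_{p'}^{12}|>|q_{p'}^{13}|$. Then $|q_p^{23}|=|q_p^{12}|$ and $|q_{p'}^{23}|=|q_{p'}^{13}|$, which violates ultrametricity of $q_p^2+q_{p'}^2$. So this event is null. If $\nu$ is the law of $(|q_p|)_{p\in I}$, then \eqref{GG} with $k=2$ shows that the joint law of $(|q_p^{12}|)_{p\in I}$ and $(|q_p^{13}|)_{p\in I}$ dominates $\frac12\nu\otimes\nu$. The support of $\nu$ is therefore totally ordered.
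\end{proof}

\begin{definition}\label{def:glassy}
Keep only the spins and the internal couplings of a block, and let $Z(t)$ be the resulting partition function at inverse temperature $t$. Set
\[
\Delta(t)\equiv\lim_{N\to\infty}\frac1N\big(\log\E Z(t)-\E\log Z(t)\big).
\]
The block is \emph{glassy} if $\Delta(\beta)>0$.
\end{definition}

By \cite[Theorem 1.1]{CIM} this limit exists and is a supremum of affine functions of $t^2$. We use that result only for Corollary \ref{cor}. Every block is glassy for large $\beta$, because the annealed pressure is quadratic in $\beta$ and the quenched one grows at most linearly.

\section{A decoupling bound for the DBM}\label{sec:cut}

In this section we show that, for bounded $\kappa_N$, a whole matrix of couplings can be removed at bounded cost. The position of the cut has to be chosen according to the widths.

Suppose that the exponent of the Gibbs weight contains an independent term $\sqrt t\,h(\sigma)$, where $h$ is centred Gaussian with constant variance. Let $Q^{ab}$ be its covariance evaluated at $(\sigma^a,\sigma^b)$. For a function $F$ of $k$ replicas, Gaussian integration by parts gives
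\begin{equation}\label{deriv}
\frac{d}{dt}\E_tF=\E_t\Big[F\Big(\sum_{a<b\le k}Q^{ab}-k\sum_{a\le k}Q^{a,k+1}+\frac{k(k+1)}2Q^{k+1,k+2}\Big)\Big].
\end{equation}
For the interaction $h=\sigma_jz_j(\sigma)$ of a single site we have $|Q^{ab}|\le\gamma^2$, and Gronwall's lemma yields
\begin{equation}\label{compare}
\E_tF\le e^{2k^2\gamma^2}\,\E_1F\qquad(F\ge0,\ 0\le t\le1).
\end{equation}
With $\sigma_S=\prod_{i\in S}\sigma_i$ we also have
\begin{equation}\label{pos}
\E\,\sigma_S^1\sigma_S^2=\E\langle\sigma_S\rangle^2\ge0\,.
\end{equation}

\begin{lemma}\label{lem:cavity}
There is $C_0=C_0(\beta)$ such that for every layer $p$ and every integer $n\ge1$
\[
\|q_p\|_{2n}\le\sqrt{2n/N_p}+C_0\Big(\lambda_{p-1}^{(N)}\|q_{p-1}\|_{2n}+\lambda_{p+1}^{(N)}\|q_{p+1}\|_{2n}\Big).
\]
The bound remains true if the couplings between two consecutive layers are multiplied by a factor in $[0,1]$.
\end{lemma}

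\begin{proof}
Let $x=\|q_p\|_{2n}$, and let $y$ be the expression in parentheses. Fix $j\in L_p$ and set $\varepsilon=\sigma_j^1\sigma_j^2$, $\bar q=q_p-\varepsilon/N_p$. Expanding the power and using \eqref{pos} gives $\|\bar q\|_{2n}\le x$. By symmetry among sites,
\[
x^{2n}=\E\,\varepsilon q_p^{2n-1}\le\E\,\varepsilon\bar q^{\,2n-1}+\frac n{N_p}\E\big(q_p^{2n-2}+\bar q^{\,2n-2}\big)\le\E\,\varepsilon\bar q^{\,2n-1}+\frac{2n}{N_p}x^{2n-2}.
\]
Now interpolate the interaction of site $j$. At $t=0$ the mean of $\varepsilon\bar q^{\,2n-1}$ vanishes. Moreover
\[
|Q^{ab}|\le\gamma^2\big(\lambda_{p-1}^{(N)}|q_{p-1}^{ab}|+\lambda_{p+1}^{(N)}|q_{p+1}^{ab}|\big).
\]
Hence \eqref{deriv}, \eqref{compare} and H\"older's inequality give $\E\,\varepsilon\bar q^{\,2n-1}\le C_0x^{2n-1}y$. Thus $x^2\le2n/N_p+C_0xy$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:cut}
Assume $\sup_N\kappa_N<\infty$, and set
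\[
\delta_N\equiv\sqrt{\kappa_N}+\max_{1\le p\le\ell}\sqrt{\lambda_p^{(N)}}\,.
\]
For all large $N$ there is $r\in\{0,\dots,\ell\}$ with the following property. Let $\E_0$ refer to the machine with no couplings between $L_r$ and $L_{r+1}$. For every function $F$ of $k$ replicas with values in $[0,1]$,
\begin{equation}\label{cut}
|\E F-\E_0F|\le C\delta_N\,,\qquad\E F\le e\,(\E_0F)^\theta,\qquad\E_0F\le e\,(\E F)^\theta,
\end{equation}
where $C,\theta>0$ do not depend on $N$ or $F$.

Consequently, in every limit state the joint law of $(q^{ab}_{\A_-})_{a,b\le k}$ and $(q^{ab}_{\A_+})_{a,b\le k}$ is equivalent to the product of its two marginals. If $\kappa_N\to0$, the blocks are decoupled.
\end{theorem}

\begin{proof}
Let $\eta_p=\sqrt{N_pN_{p+1}}/N$ for $0\le p\le\ell$. These numbers tend to zero and are at most $\delta_N$. For $0\le p\le\ell+1$ put
\[
\alpha_p=\sqrt{N_0}\,\eta_0\cdots\eta_{p-1}\,,\qquad\alpha_p'=\eta_p\cdots\eta_\ell\sqrt{N_{\ell+1}}\,.
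\]
The product $\alpha_p\alpha'_p$ equals $\bar\kappa\equiv\kappa_N(0,\ell+1)$, which is at most $\min(\kappa_N,N_0,N_{\ell+1})$. So $\alpha_0\ge\sqrt{\bar\kappa}\ge\alpha_{\ell+1}$, and we can choose $r$ with
\begin{equation}\label{choice}
\alpha_r\ge\sqrt{\bar\kappa}\ge\alpha_{r+1}\,,\qquad\text{hence}\qquad\alpha'_r\le\sqrt{\bar\kappa}\le\alpha'_{r+1}\,.
\end{equation}

Multiply the couplings between $L_r$ and $L_{r+1}$ by $\sqrt t$, and let $x_p=\sqrt{N_p}\,\|q_p\|_{2n}$ in this machine. Then $x_0\le\alpha_0$ and $x_{\ell+1}\le\alpha'_{\ell+1}$, and Lemma \ref{lem:cavity} reads
\[
x_p\le\sqrt{2n}+C_0(\eta_{p-1}x_{p-1}+\eta_px_{p+1})\,,\qquad1\le p\le\ell.
\]
Take $A=2C_0+2$. For $N$ large, independently of $n$ and $t$, the numbers
\[
y_p=A\sqrt n+A^p\alpha_p+A^{\ell+1-p}\alpha'_p
\]
satisfy the reverse inequalities, because $C_0/A+C_0A\max_p\eta_p^2\le1$. Subtracting, we get $\max_p(x_p-y_p)_+\le o(1)\max_p(x_p-y_p)_+$, so $x_p\le y_p$ for all $p$.

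The interpolated term has covariance $Q^{ab}=\gamma^2N^{-1}N_rN_{r+1}\,q^{ab}_rq^{ab}_{r+1}$. By \eqref{choice}, for $a\ne b$,
\begin{align*}
\|Q^{ab}\|_n\le\gamma^2\eta_rx_rx_{r+1}&\le C\eta_r(\sqrt n+\alpha_r)(\sqrt n+\alpha'_{r+1})\\
&=C\big(n\eta_r+\sqrt n\,(\alpha_{r+1}+\alpha'_r)+\bar\kappa\big)\le C'n\,\delta_N\,.
\end{align*}
Let $\varphi(t)=\E_tF$, which is positive unless $F=0$. By \eqref{deriv} and H\"older's inequality, $|\varphi'|\le Cn\delta_N\varphi^{1-1/n}$. The choice $n=1$ gives the first bound in \eqref{cut}. The choice $n=\lceil\log(e/\varphi)\rceil$ shows that $\log\log(e/\varphi)$ has a bounded derivative, which gives the other two.

Under $\E_0$ the replicas on the two sides of the cut are independent. Pass to a subsequence along which the overlap arrays converge under both $\E$ and $\E_0$. The bounds \eqref{cut} pass to the limit for continuous $F$, and then to Borel $F$ by approximation. Finally, a law equivalent to a product measure is equivalent to the product of its own marginals.
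\end{proof}

\section{The readouts of the DBM}\label{sec:read}

In this section we identify functions of the overlaps that can be written as linear forms in the spins of one layer. We then show that products of two such forms satisfy \eqref{GG}. No assumption on $\kappa_N$ is in force.

Write the couplings as
\[
J=\sum_{d\ge1}2^{-d/2}g^d,
\]
with independent copies $g^d$ of $J$, and put $\gamma_d=2^{-d/2}\gamma$. Each argument below involves finitely many copies, and we merge the others into one. The disorder is then a finite standard Gaussian vector $g$, and $-\beta H(\sigma)=g\cdot v_\sigma$. The coordinate of $v_\sigma$ that multiplies $g^d_{ij}$ is $\gamma_d\sigma_i\sigma_j/\sqrt N$.

For $\varepsilon\in\{-1,1\}^N$ the \emph{gauge transformation}
\[
g^d_{ij}\mapsto\varepsilon_i\varepsilon_jg^d_{ij}\,,\qquad\sigma_i^a\mapsto\varepsilon_i\sigma_i^a
\]
preserves $\PP$. We call a random vector $W$ \emph{admissible} if it has finite moments, is supported on a deterministic set of coordinates of $g$, and is a function of $\sigma^1,\dots,\sigma^k$ and of the remaining coordinates. Part (i) of the next lemma is the observation of \cite{BM,CCM} recalled in the introduction.

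\begin{lemma}\label{lem:palm}
Fix $k\ge1$.
\begin{enumerate}
\item[(i)] Let $Y(g,\sigma^1,\dots,\sigma^k)$ be smooth in $g$, with gradient of polynomial growth. Then
\[
\E\Var(Y\,|\,\sigma^1,\dots,\sigma^k)\le\E|\nabla_gY|^2.
\]
If $Y=Y(g,\sigma^1)$ is gauge invariant, then $\Var Y\le\E|\nabla_gY|^2$.
\item[(ii)] Let $W$ be admissible and $\Theta(\sigma)=W\cdot v_\sigma$. The variable
\[
\mathcal S=g\cdot W-\sum_{a\le k}\Theta(\sigma^a)+k\langle\Theta\rangle
\]
has mean zero given $\sigma^1,\dots,\sigma^k$, and $\E\mathcal S^2\le\E|W|^2+k\,\E\,\Theta(\sigma^{k+1})^2$.
\item[(iii)] Let $W$ be an admissible unit vector supported on couplings of a single site. Given $\sigma^1,\dots,\sigma^k$ and $g-(g\cdot W)W$, the variable $g\cdot W$ has a density between $C^{-1}e^{-y^2/2-C|y|}$ and $Ce^{-y^2/2+C|y|}$, with $C=C(k,\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the $k$ replicas, $g$ has density proportional to $e^{-\Phi}$, where
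\[
\Phi(g)=\frac{|g|^2}2-\sum_{a\le k}g\cdot v_{\sigma^a}+k\log\sum_\sigma e^{g\cdot v_\sigma}.
\]
The last term is convex, so $\nabla^2\Phi\ge\mathrm{Id}$. The first claim in (i) is then the Brascamp--Lieb inequality \cite{BL}. Gauge transformations act transitively on $\sigma^1$, so $\E[Y|\sigma^1]$ is constant for an invariant $Y$. This gives the second claim.

For (ii), condition also on the coordinates on which $W$ depends. We have $\mathcal S=\partial_W\Phi$. Integration by parts shows that $\mathcal S$ has mean zero and that $\mathcal S^2$ has the same mean as $\partial_W^2\Phi=|W|^2+k(\langle\Theta^2\rangle-\langle\Theta\rangle^2)$.

In (iii) we have $|W\cdot v_\sigma|\le\gamma$. Along the direction $W$, the function $\Phi$ therefore differs from $y^2/2$ by a $2k\gamma$-Lipschitz function.
\end{proof}

Fix a smooth function $\chi\ge0$, supported in $[0,1]$ and not identically zero. For integers $T\ge1$ let $\chi_T(x)=\chi(x-T)-\chi(-x-T)$. This function is odd, and $|\chi_T|$ is smooth.

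\begin{definition}
The families $\U_p$ of \emph{readouts} are the smallest families of (sequences in $N$ of) vectors $u(g,\sigma^1)\in\R^{L_p}$ with the following properties.
\begin{itemize}
\item $\U_p$ cont the restriction of $\sigma^1$ to $L_p$ and is closed under rational linear combinations.
\item Suppose $N_p\to\infty$. Let $u$ be the concatenation of an element of $\U_{p-1}$ and an element of $\U_{p+1}$, and let $d$ exceed the indices of all the copies used in $u$. Then $\U_p$ contains the \emph{gate}
\begin{equation}\label{gate}
w_j=\chi_T(x_j)\,,\qquad x_j=\frac1{\sqrt N}\sum_ig^d_{ij}u_i\qquad(j\in L_p).
\end{equation}
\end{itemize}
For any $u\in\R^{L_p}$ we write $u[\sigma]\equiv N_p^{-1}\sum_{i\in L_p}u_i\sigma_i$.
\end{definition}

There are countably many readouts. By induction, each of them transforms as $u_i\mapsto\varepsilon_iu_i$ under a gauge transformation and satisfies
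\begin{equation}\label{reg}
\max_i|u_i|\le C_u\,,\qquad\sup_N\E\|\nabla_gu\|_{\rm op}^n<\infty\quad\text{for all }n.
\end{equation}
Indeed, in \eqref{gate} we have $\|\nabla_gx\|_{\rm op}\le N^{-1/2}(|u|+\|g^d\|_{\rm op}\|\nabla_gu\|_{\rm op})$, and $N^{-1/2}\|g^d\|_{\rm op}$ has bounded moments.

For a readout $u$ and $a\ne b$ put $U^{ab}=u(g,\sigma^a)[\sigma^b]$. The overlaps are special cases. Given a limit state, we pass to a further subsequence along which all these arrays converge jointly in law. We keep the same symbols for the limit, which is invariant under permutations of the replicas. Bessel's inequality gives, before and after the limit,
\begin{equation}\label{bessel}
\sum_{a=2}^k(U^{1a})^2\le C_u^2\,\big\|(q_p^{ab})_{2\le a,b\le k}\big\|_{\rm op}\qquad(u\in\U_p).
\end{equation}

In the limit, let $\F_k$ be generated by all the $U^{ab}$ with $a,b\le k$. If $X$ is a measurable function of the variables $U^{12}$, then $X^{ab}$ denotes the same function of the variables $U^{ab}$. We introduce two kinds of spaces:
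\begin{itemize}
\item $V_p$ is the closure in $L^2$ of $\{U^{12}:u\in\U_p\}$. It is a linear space containing $q_p$.
\item $\G$ is the set of integrable $X$ such that, for all $k\ge2$,
\[
\E[X^{1,k+1}\,|\,\F_k]=\frac1k\Big(\E X+\sum_{a=2}^kX^{1a}\Big).
\]
It is a closed subspace of $L^1$ containing the constants.
\end{itemize}

\begin{lemma}\label{lem:gate}
Let $N_p\to\infty$ and $X\in\lambda_{p-1}V_{p-1}+\lambda_{p+1}V_{p+1}$. There is $Y\in V_p$ such that $|Y|\le1$ and $Y=\sgn X$ on $\{X\ne0\}$.
\end{lemma}

\begin{proof}
First let $X$ be the limit of $X_N=N^{-1}\sum_iu_i\sigma_i^2$, with $u$ as in \eqref{gate}. The variable $\rho_N=|u|^2/N$ is gauge invariant. By Lemma \ref{lem:palm}(i) and \eqref{reg}, it converges in probability along a subsequence to a constant $\rho$. Since $X_N^2\le\rho_N$, we may assume $\rho>0$.

Fix $d$ and $\epsilon>0$, and consider the gate $w$ with a large parameter $T$. The constants below do not depend on $T$, $N$ or $j$. The event
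\[
\Omega=\{|\rho_N-\rho|\le\rho/(2T^2)\}
\]
has probability tending to one. On it, for $j\in L_p$, we write $x_j=\sqrt{\rho_N}\,y_j$, where $y_j$ is the component of the vector $(g^d_{ij})_i$ along $u/|u|$. Let $\mathcal H_j$ be generated by $\sigma^1,\sigma^2$ and the part of $g$ orthogonal to this direction. Then
\begin{equation}\label{field}
z_j(\sigma^2)=\frac{\gamma_d}{\rho_N}\,x_jX_N+\zeta_j\,,
\end{equation}
where $\zeta_j$ and $\Omega$ are $\mathcal H_j$-measurable. By Lemma \ref{lem:palm}(iii), on $\Omega$,
\begin{equation}\label{rare}
e^{-T^2/(2\rho)-CT}\le\E\big[\,|w_j|\ \big|\,\mathcal H_j\big]\le e^{-T^2/(2\rho)+CT}.
\end{equation}
The same lemma gives Gaussian tails for $y_j$ and for $z_j(\sigma^2)$. Set $\theta=\gamma_d\epsilon/(4\rho)$. Since $|\zeta_j|\le|z_j(\sigma^2)|+\gamma|y_j|$, we obtain
\begin{equation}\label{tail}
\PP(\Omega,\ |\zeta_j|>\theta T)\le Ce^{-cT^2}.
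\end{equation}

Consider the part of $\Omega$ where $w_j\ne0$, $|X_N|>\epsilon$ and $|\zeta_j|\le\theta T$. There, by \eqref{field}, the field $z_j(\sigma^2)$ has the sign of $w_jX_N$ and modulus at least $\theta T$. None of these conditions involves $\sigma_j^2$. Given all other variables, that spin has the opposite sign with probability at most $e^{-2\theta T}$. Together with \eqref{rare} and \eqref{tail}, this gives
\begin{equation}\label{wrong}
\E\big[\,|w_j|\,;\ \sigma_j^2w_jX_N<0,\ |X_N|>\epsilon\big]\le e^{-2\theta T}\,\E|w_j|+Ce^{-T^2/(2\rho)+CT-cT^2}+o(1)
\end{equation}
as $N\to\infty$.

The variable $M_N=N_p^{-1}\sum_j|w_j|$ is gauge invariant, and its variance is $O(1/N_p)$. Along a subsequence it converges in probability to a constant $M$, and $M\ge e^{-T^2/(2\rho)-CT}$ by \eqref{rare}. Let $Y_T\in V_p$ be the limit of $w[\sigma^2]/M$. Then $|Y_T|\le1$. When $X_N\neq0$,
\[
\big|w[\sigma^2]-M_N\sgn X_N\big|=\frac2{N_p}\sum_j|w_j|\,\one\{\sigma_j^2w_jX_N<0\}.
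\]
Hence \eqref{wrong} yields
\[
\E\big[\,|Y_T-\sgn X|\,;\,|X|>\epsilon\big]\le2e^{-2\theta T}+2Ce^{2CT-cT^2}\xrightarrow[T\to\infty]{}0\,.
\]

A general $X$ is an $L^2$ limit of variables $X_{(n)}$ of the type just treated. Choose $Y_{(n)}\in V_p$ with $|Y_{(n)}|\le1$ and $\E[\,|Y_{(n)}-\sgn X_{(n)}|\,;|X_{(n)}|>1/n]\le1/n$. Then $Y_{(n)}\to\sgn X$ in probability on $\{X\ne0\}$. Any weak limit point of $(Y_{(n)})$ lies in $V_p$ and has the required properties.
\end{proof}

The next lemma carries a readout through layers whose overlaps vanish. It is here that $\kappa_N$ appears.

\begin{lemma}\label{lem:transmit}
Let $p<p'$ with $\liminf_N\kappa_N(p,p')>0$. Assume that $\kappa_N(p,r)\to\infty$ and $\E q_r^2\to0$ whenever $p<r<p'$. Let $u\in\U_p$, $u'\in\U_{p'}$ and $\Theta_a=u[\sigma^a]\,u'[\sigma^a]$, where both readouts are evaluated at $(g,\sigma^1)$.

There is a variable $Y(g,\sigma^1)$ with $\Var Y\le C/\kappa_N(p,p')$ such that, for $k\ge2$ and uniformly over functions $F(\sigma^1,\dots,\sigma^k)$ with $|F|\le1$,
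\begin{equation}\label{defect}
\E\Big[F\Big(k\,\Theta_{k+1}-\sum_{a=2}^k\Theta_a-\E\,\Theta_2\Big)\Big]=-\Cov(F,Y)+o(1)\,.
\end{equation}
If $\kappa_N(p,p')\to\infty$, then $XX'\in\G$ for all $X\in V_p$ and $X'\in V_{p'}$.
\end{lemma}

\begin{proof}
Take $d$ larger than all the indices used in $u$ and $u'$. Let $G_r$ be the $N_r\times N_{r+1}$ matrix of the copy $g^d$. Define $u^{(r)}\in\R^{L_r}$ by
\[
u^{(p)}=u\,,\qquad u^{(r+1)}=\frac{\sqrt N}{\gamma_dN_r}\,G_r^{\mathsf T}u^{(r)}.
\]
We apply Lemma \ref{lem:palm}(iii) to each column, or each row, of one matrix at a time. With H\"older's inequality this gives, for every $n$ and $p\le r\le p'$,
\begin{equation}\label{products}
\big\|\,|u^{\mathsf T}G_p\cdots G_{r-1}|\,\big\|_n\le C_n\sqrt{N_p\cdots N_r}\,,\qquad
\big\|\,|G_r\cdots G_{p'-1}u'|\,\big\|_n\le C_n\sqrt{N_r\cdots N_{p'}}\,.
\end{equation}

We claim that
\begin{equation}\label{carried}
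\big\|u^{(r)}[\sigma^a]-u[\sigma^a]\big\|_2\to0\qquad(p\le r<p',\ a\ge1).
\end{equation}
Assume this for $r$, with $r+1<p'$. By symmetry it suffices to treat $a\in\{1,2\}$. Use Lemma \ref{lem:palm}(ii) with $k=2$ and the vector
\[
W_{ij}=\frac{\sqrt N}{\gamma_dN_rN_{r+1}}\,u_i^{(r)}\sigma_j^a\,,
\]
supported on the entries of $G_r$. Then
\[
g\cdot W=u^{(r+1)}[\sigma^a]\,,\qquad W\cdot v_{\sigma^b}=u^{(r)}[\sigma^b]\,q_{r+1}^{ab}\,,
\]
and $\E|W|^2\le C/\kappa_N(p,r+1)\to0$ by \eqref{products}. For $b\ne a$ the variable $W\cdot v_{\sigma^b}$ tends to zero in $L^2$, by the induction hypothesis, the boundedness of $u$, and $\E q_{r+1}^2\to0$. Hence $\mathcal S\to0$ in $L^2$, and $\mathcal S$ differs by $o(1)$ in $L^2$ from $u^{(r+1)}[\sigma^a]-u^{(r)}[\sigma^a]$. This proves \eqref{carried}.

Now take $r=p'-1$ and replace $\sigma_j^a$ by $u'_j$ in the definition of $W$. By \eqref{carried}, $W\cdot v_{\sigma^a}-\Theta_a\to0$ in $L^2$ for every $a$. Put $Y=g\cdot W-\Theta_1$. The identity $\E F\mathcal S=0$ becomes
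\[
\E\Big[F\Big(k\,\Theta_{k+1}-\sum_{a=2}^k\Theta_a\Big)\Big]=-\E FY+o(1)\,.
\]
For $F=1$ it reads $\E\Theta_2=-\E Y+o(1)$, and \eqref{defect} follows.

The variable $Y$ is gauge invariant, and
\[
g\cdot W=\frac{(\sqrt N/\gamma_d)^{p'-p}}{N_p\cdots N_{p'}}\ u^{\mathsf T}G_p\cdots G_{p'-1}u'.
\]
Differentiate the matrix product with respect to one of the $G_r$, or through $u$ or $u'$. By \eqref{reg} and \eqref{products}, each resulting gradient has $L^2$ norm at most $C\sqrt{N_p\cdots N_{p'}}$. Also $\E|\nabla_g\Theta_1|^2\le C/N_p+C/N_{p'}$. Therefore $\E|\nabla_gY|^2\le C/\kappa_N(p,p')$, and Lemma \ref{lem:palm}(i) bounds the variance.

For the last statement, note that every $U^{ab}$ differs by $o(1)$ in $L^2$ from its conditional mean given $\sigma^a,\sigma^b$. On layers of diverging size this follows from Lemma \ref{lem:palm}(i) and \eqref{reg}. On the other layers the readouts do not depend on $g$. So the left side of \eqref{defect} also tends to zero when $F$ is a continuous function of finitely many $U^{ab}$ with $a,b\le k$. Thus the limit of $\Theta_2$ belongs to $\G$. Since $\G$ is closed in $L^1$, so does every product $XX'$.
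\end{proof}

\begin{proposition}\label{prop:block}
Let $\A$ be a block. The spaces $V_p$, $p\in\A$, are all equal to one space $V_\A$, with the following properties.
\begin{enumerate}
\item[(i)] There are an event $S$ and an element $B\in V_\A$ with $|B|=\one_S$, such that all elements of $V_\A$ vanish outside $S$.
\item[(ii)] $f(q_\A)\in V_\A$ for every bounded odd Borel function $f$.
\item[(iii)] $\phi(q_\A)\in\G$ for every bounded even Borel function $\phi$.
\end{enumerate}
In particular the Ghirlanda--Guerra identities hold on $\A$.
\end{proposition}

\begin{proof}
Let $(X_n)$ be dense in the unit ball of $V_p$, and set $S_p=\bigcup_n\{X_n\ne0\}$. Every element of $V_p$ vanishes outside $S_p$. Moreover some element is non-zero almost everywhere on $S_p$: by Fubini's theorem, $\sum_n2^{-n}t_nX_n$ is such an element for almost every choice of independent uniform $t_n\in[0,1]$.

Lemma \ref{lem:gate}, applied to this element, gives $S_p\subset S_{p'}$ up to null sets for adjacent $p,p'\in\A$. So all these events equal one event $S$. The same lemma then gives, for adjacent $p,p'\in\A$,
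\begin{equation}\label{sign}
X\in V_p\,,\quad X\ne0\text{ on }S\qquad\Longrightarrow\qquad\sgn X\in V_{p'}\,.
\end{equation}
Let $B$ be the sign of one such $X$. Iterating \eqref{sign}, we find that $B$ belongs to every $V_p$ with $p\in\A$.

Now let $X\in V_p$ be arbitrary. If $t$ is not an atom of the law of $BX$, then $X-tB\ne0$ on $S$, and
\begin{equation}\label{step}
B\,\sgn(BX-t)=\sgn(X-tB)\in V_{p'}\,.
\end{equation}
Step functions with jumps at such points $t$ are dense in $L^2$ of the law of $BX$. Hence $B\psi(BX)\in V_{p'}$ whenever $\psi(BX)\in L^2$. The choice $\psi(x)=x$ gives $X\in V_{p'}$. So the spaces coincide and (i) holds.

Next take for $X$ a linear combination of the $q_p$, $p\in\A$, and for $\psi$ the sine or the cosine. Trigonometric polynomials are dense, so $Bf(Bq_\A)\in V_\A$ for every bounded Borel $f$. For odd $f$ this variable equals $f(q_\A)$, since $q_\A=0$ outside $S$. This is (ii).

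A monomial of positive even degree is a product of two odd monomials. It lies in $\G$ by (ii) and Lemma \ref{lem:transmit}, applied to two adjacent layers of $\A$. By density we get (iii).
\end{proof}

\section{The synchronised region of the DBM}\label{sec:sync}

We now cross the bottleneck. Lemma \ref{lem:gate} does not determine the output of a gate where its input vanishes. Inside a block this was harmless, because the output could be fed back to a neighbouring layer. A sub-linear layer cannot serve as an input, so a separate argument is needed.

\begin{lemma}\label{lem:zero}
Let $\ell\ge2$ and $N_1\to\infty$. Every element of $V_1$ vanishes on $\{q_0=0\}$.
\end{lemma}

\begin{proof}
By Propositions \ref{prop:known} and \ref{prop:block}, the condition $q_0^{ab}\ne0$ defines an equivalence relation on the replicas in the limit.

We first treat $q_1$. Let $\psi_\epsilon(x)=(1-|x|/\epsilon)_+$, fix $j\in L_1$, and put
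\[
F=\psi_\epsilon(q_0)\,\big(q_1-\sigma_j^1\sigma_j^2/N_1\big).
\]
Let $\langle\cdot\rangle_*$ and $\E_*$ refer to the machine without the couplings of site $j$. By symmetry among sites,
\[
\E\,\psi_\epsilon(q_0)\,q_1^2=\E\,\frac{\langle F\sinh z_j(\sigma^1)\sinh z_j(\sigma^2)\rangle_*}{\langle\cosh z_j\rangle_*^2}+O(1/N_1)\,.
\]
The Gaussian process $z_j$ is independent of $\langle\cdot\rangle_*$ and has covariance
\[
Q^{ab}=\gamma^2\big(\lambda_0^{(N)}q_0^{ab}+\lambda_2^{(N)}q_2^{ab}\big)=\gamma^2\lambda_0q_0^{ab}+o(1)\,.
\]

Fix $\delta>0$. Replace $z_j$ by its symmetric truncation at a large level $T$, and then approximate $y^{-2}$ uniformly on $[1,\cosh T]$ by a polynomial $\sum_mc_my^m$. The denominator is at least one and $z_j$ has variance at most $\gamma^2$. So these steps can be carried out with total error at most $\delta$, uniformly in $N$ and $\epsilon$. What remains is $\E_*[F\,\Xi(Q)]$, where
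\[
\Xi(Q)=\sum_mc_m\,\E\Big[\sinh\bar z_1\,\sinh\bar z_2\prod_{a=3}^{m+2}\cosh\bar z_a\Big]
\]
and $\bar z$ is the truncation of a centred Gaussian vector with covariance $Q$.

The function $\Xi$ is continuous. It vanishes if the indices split into two uncorrelated groups separating $1$ from $2$, as one sees by changing the signs in one group. In the limit such a splitting exists whenever $q_0^{12}=0$. By \eqref{compare},
\[
\big|\E_*[F\,\Xi(Q)]\big|\le C_\delta\,\E\big[\psi_\epsilon(q_0)\,|\Xi(Q)|\big],
\]
and the right side tends to zero as $N\to\infty$ and then $\epsilon\to0$. Since $\delta$ was arbitrary, $q_1=0$ on $\{q_0=0\}$.

We turn to a general $u\in\U_1$. We may assume $\alpha\equiv\PP(q_0=0)>0$. Let $D_k$ be the event that $q_0^{ab}=0$ for all $a<b\le k$. On $D_k$ the $k$ events $\{q_0^{a,k+1}\ne0\}$ are disjoint. By Proposition \ref{prop:block}(iii), each has probability $(1-\alpha)/k$ given $\F_k$. So $\PP(D_{k+1}|\F_k)=\alpha$ on $D_k$, and the law of $U^{12}$ given $D_k$ does not depend on $k$.

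On $D_k$ the matrix $(q_1^{ab})_{a,b\le k}$ is the identity, by the first part. Thus \eqref{bessel} and exchangeability give
\[
\E\big[(U^{12})^2\,\big|\,D_2\big]=\E\big[(U^{12})^2\,\big|\,D_k\big]\le\frac{C_u^2}{k-1}\,.
\]
Letting $k\to\infty$ concludes the proof.
\end{proof}

\begin{proposition}\label{prop:cross}
Assume $N_1,\dots,N_\ell\to\infty$, and let $\ell'=\max(\ell,2)$. For bounded odd Borel functions $f_-$ and $f_+$, the product $f_-(q_{\A_-})f_+(q_{\A_+})$ lies in the closed span in $L^1$ of
\[
\{XX':X\in V_1,\ X'\in V_{\ell'}\}.
\]
If moreover $\liminf_N\kappa_N>0$, then Lemma \ref{lem:transmit} applies to the pair $(1,\ell')$, and $\kappa_N(1,\ell')$ is of the order of $\kappa_N$.
\end{proposition}

\begin{proof}
Put $X_\pm=f_\pm(q_{\A_\pm})$, which belongs to $V_{\A_\pm}$. Let $S_\pm,B_\pm$ be given by Proposition \ref{prop:block}. We may assume $|X_-|\le1$. We shall use the formula
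\begin{equation}\label{average}
x=\frac12\int_{-1}^1\sgn(x-t)\,dt\qquad(|x|\le1),
\end{equation}
whose Riemann sums converge uniformly in $x$.

Let $\ell\ge2$. By Lemma \ref{lem:zero}, the elements of $V_1$ vanish outside $S_-$. So Lemma \ref{lem:gate} gives $B_-\sgn(B_-X_--t)\in V_1$ for all but countably many $t$, as in \eqref{step}. By \eqref{average}, $X_-\in V_1$. Symmetrically, $X_+\in V_\ell$.

Let $\ell=1$. Both neighbours of $L_1$ are now extensive, so Lemma \ref{lem:gate} applies to $X_--tB_+$. For all but countably many $t$ it gives $Y_t\in V_1$ equal to $B_+\sgn(B_+X_--t)$ on $S_+$. Since $X_+\in V_2$ vanishes outside $S_+$, formula \eqref{average} shows that $X_-X_+$ is a limit of averages of the products $Y_tX_+$.

For the last statement, $\kappa_N(1,\ell')$ equals $\kappa_N$ if $\ell\ge2$ and $\lambda_2^{(N)}\kappa_N$ if $\ell=1$. For $1<r<\ell$ we have $\kappa_N(1,r)\ge\kappa_N/\lambda_\ell^{(N)}\to\infty$, and $\E q_r^2\to0$ by Lemma \ref{lem:cavity}.
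\end{proof}

\begin{theorem}\label{thm:sync}
If $\kappa_N\to\infty$, then for every $\beta>0$ the Ghirlanda--Guerra identities hold on $\A_-\cup\A_+$. In particular all the layers of the two blocks are synchronised.
\end{theorem}

\begin{proof}
Each of $N_1,\dots,N_\ell$ is at least $\kappa_N$. By Proposition \ref{prop:cross} and Lemma \ref{lem:transmit},
\begin{equation}\label{oddodd}
f_-(q_{\A_-})\,f_+(q_{\A_+})\in\G\qquad\text{for bounded odd }f_\pm\,.
\end{equation}

We first show that the signs in the two blocks agree, by a variant of Talagrand's argument that uses only \eqref{oddodd}. Fix $p\in\A_-$, $p'\in\A_+$ and $\epsilon>0$, and let
\[
s=\sgn(q_pq_{p'})\,\one\{|q_p|>\epsilon,\ |q_{p'}|>\epsilon\}\in\G\,.
\]
Both $|q_p|$ and $|q_{p'}|$ are ultrametric, so $s^{ab}\ne0$ is a transitive relation.

Let $E_k$ be the event that $s^{ab}=-1$ for all $a<b\le k$. Suppose $\PP(E_2)>0$, so that $\E s<1$. On $E_k$, the identities for $s$ give
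\[
\E\Big[\sum_{a\le k}\big(1+s^{a,k+1}\big)\,\Big|\,\F_k\Big]=1+\E s\,.
\]
On $E_k\setminus E_{k+1}$ the sum is at least $2$. Indeed, by transitivity, either all the $s^{a,k+1}$ vanish or one of them equals $1$. Therefore
\[
\PP(E_{k+1}\,|\,E_k)\ge\frac{1-\E s}2>0\,,
\]
and every $E_k$ has positive probability. But on $E_k$ the non-negative definite matrix $(q_p^{ab}q_{p'}^{ab})_{a,b\le k}$ has unit diagonal and all other entries below $-\epsilon^2$. This is impossible for $k>1+\epsilon^{-2}$. Hence $q_pq_{p'}\ge0$ almost surely.

Inside each block the signs agree by Propositions \ref{prop:known} and \ref{prop:block}. So all the coordinates of $q_I$, where $I=\A_-\cup\A_+$, have a common sign, and an even function of $q_I$ is a function of $(|q_p|)_{p\in I}$. By density it remains to show that $m_-m_+\in\G$ when $m_\pm$ is a monomial in $(|q_p|)_{p\in\A_\pm}$.

If one factor is constant, this is Proposition \ref{prop:block}(iii). Otherwise
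\[
f_\pm=m_\pm\,\sgn\Big(\sum_{p\in\A_\pm}q_p\Big)
\]
are odd functions with $f_-f_+=m_-m_+$ almost surely, and \eqref{oddodd} applies.
\end{proof}

We finally show that neither threshold can be improved.

\begin{corollary}\label{cor}
Assume that $\A_-$ and $\A_+$ are glassy.
\begin{enumerate}
\item[(i)] The following are equivalent: $\kappa_N\to\infty$; the Ghirlanda--Guerra identities hold on $\A_-\cup\A_+$; the layers of $\A_-\cup\A_+$ are synchronised. In this case, for all $p\in\A_-$ and $p'\in\A_+$,
\begin{equation}\label{corr}
\liminf_{N\to\infty}\ \frac1{N_pN_{p'}}\sum_{(i,j)\in L_p\times L_{p'}}\E\langle\sigma_i\sigma_j\rangle^2>0\,.
\end{equation}
\item[(ii)] The blocks are decoupled if and only if $\kappa_N\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We begin by showing that, in every limit state,
\begin{equation}\label{nondeg}
\PP(q_p\ne0)>0\qquad\text{for each layer $p$ of a glassy block }\A.
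\end{equation}
If $q_p=0$ almost surely, then $V_p=\{0\}$ by \eqref{bessel} and exchangeability. By Proposition \ref{prop:block}, all the overlaps of $\A$ then vanish.

Give the internal couplings of $\A$ the inverse temperature $t$, and let $\pi_N(t)$ be the quenched pressure of the whole machine. Let $\Sigma=\sum\lambda_r\lambda_{r+1}$, the sum running over adjacent layers of $\A$. The couplings that touch a sub-linear layer contribute $o(1)$ to the pressure, so
\[
\pi_N(t)-\pi_N(0)\to\Sigma t^2-\Delta(t)\,.
\]
The function $\pi_N$ is convex, and along our subsequence
\[
\pi_N'(\beta)=2\beta\sum\lambda_r^{(N)}\lambda_{r+1}^{(N)}\big(1-\E\,q_rq_{r+1}\big)\to2\beta\Sigma\,.
\]
It follows that $\Delta(t)\le\Delta(\beta)+\Sigma(t-\beta)^2$. On the other hand $\Delta$ is convex in $t^2$ and $\Delta(0)=0$, so $\Delta(t)\ge\Delta(\beta)t^2/\beta^2$ for $t\ge\beta$. Letting $t\downarrow\beta$ gives $\Delta(\beta)=0$. This proves \eqref{nondeg}.

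(i) By Theorem \ref{thm:sync} and Proposition \ref{prop:known}, it suffices to exclude synchronisation when $\kappa_N$ is bounded along a subsequence. In a limit state along that subsequence, $q_0$ and $q_{\ell+1}$ have symmetric laws that are not concentrated at zero. By Theorem \ref{thm:cut} they have opposite signs with positive probability, which rules out synchronisation.

The average in \eqref{corr} is $\E\,q_pq_{p'}$. In a synchronised limit state it equals $\E|q_p||q_{p'}|$. By Chebyshev's association inequality this is at least $\E|q_p|\,\E|q_{p'}|$, which is positive by \eqref{nondeg}.

(ii) One direction is Theorem \ref{thm:cut}. Suppose that the blocks are decoupled but $\kappa_N\ge c>0$ along a subsequence. Extract a further subsequence on which every width is bounded or diverges, and on which the arrays converge. For $F_0=q_0q_{\ell+1}$, independence and \eqref{nondeg} give
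\begin{equation}\label{contra}
\lim\E F_0=0\,,\qquad\lim\E F_0^2>0\,.
\end{equation}

Any monomial $F$ in the overlaps $q_p$ is an average of terms $\sigma_S^1\sigma_S^2$. By Jensen's inequality and \eqref{pos},
\[
\E\big[\E[F\,|\,g,\sigma^1]^2\big]\le\E F\,.
\]
Now use \eqref{defect} with $k=2$, where $\Var Y$ is bounded. If $\E F\to0$, then $\Cov(F,Y)\to0$ and $\E F\Theta_3\to0$. Hence, whenever Lemma \ref{lem:transmit} applies,
\begin{equation}\label{propagate}
\E F\to0\qquad\Longrightarrow\qquad\E F\Theta_2\to0\,.
\end{equation}

If $N_1,\dots,N_\ell\to\infty$, then \eqref{propagate} and Proposition \ref{prop:cross} give $\E F_0^2\to0$, against \eqref{contra}.

Otherwise $\kappa_N\ge c$ forces $\ell=1$, with $N_1$ bounded. Apply \eqref{propagate} first with $\Theta_2=q_1q_2$ and then with $\Theta_2=q_0q_1$. We get $\E\,q_0^2q_1^2q_2^2\to0$. Expanding $q_1^2$ and keeping only its diagonal terms, as \eqref{pos} allows, we find $\E\,q_0^2q_1^2q_2^2\ge N_1^{-1}\E F_0^2$. This again contradicts \eqref{contra}.
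\end{proof}

\begin{remark}
For bounded $\kappa_N$ the loss of synchronisation concerns more than the signs. By Theorem \ref{thm:cut}, the support of the limiting law of $(q_{\A_-},q_{\A_+})$ is the full Cartesian product of the two marginal supports. For $\kappa_N\to\infty$ it lies on a monotone curve.
\end{remark}

\section{Conclusions}

The form factors of a DBM determine its limiting pressure. When some of them vanish, they do not determine its overlap structure. At zero field, two glassy blocks joined by $\ell$ layers of width of order $N^a$, with $0<a<1$, have the same pressure for all values of $a$. Yet they are asymptotically independent for $a<1-1/\ell$ and synchronised for $a>1-1/\ell$. At $a=1-1/\ell$ they are neither.

This gives a constraint on the architecture that complements those obtained in \cite{ABCM,ACM} from the annealed region. In a network with random weights and glassy blocks, one layer of slowly diverging width sustains correlations of order one between the neurons on its two sides. A deeper bottleneck must be polynomially wider to do so.

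Our statements concern all subsequential limits, and we have not identified the marginal law of the overlaps of each block. External fields are not covered. Neither is the joint behaviour of blocks separated by several bottlenecks, although the theorems apply to each bottleneck separately.

\end{document}
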